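# The Approximation Threshold of Causal Database Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal fairness can be enforced by repairing training data until each decision is independent of its history given its admissible attributes. Existing methods come with no approximation guarantee when several such constraints interact, and the natural method loses a factor linear in their number. We determine the best factor achievable in polynomial time. Suppose that a dataset is within total variation distance $\varepsilon$ of satisfying $k$ causal constraints. We compute an exactly consistent distribution at distance
$$O\Big(\varepsilon\cdot\min\Big\{\log k,\ \sqrt{\log(1/\varepsilon)/\log\log(1/\varepsilon)}\Big\}\Big),$$
and we prove that improving this by more than a constant factor is NP-hard, jointly in $k$ and $\varepsilon$. The algorithm applies to every causal DAG, with no assumption on domain sizes, in-degrees or minimum probabilities.

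## 1 Introduction

In 2013, a federal court held that New York City's stop-and-frisk practice was racially discriminatory, relying on a database of 4.4 million stops [10]. A record in that database describes a sequence of decisions: whether to frisk, whether to search, whether to arrest. Each decision has its own legitimate grounds, which may include earlier outcomes. Removing discrimination from such data means correcting all the decisions together.

Salimi, Rodriguez, Howe and Suciu [18] turned the case of one decision into a database repair problem. Their system, Capuchin, seeks a minimal change to the data that enforces one conditional independence (CI). They left multiple CIs open, and the problem is raised again in [19]. The difficulty is that one bad tuple may cause violations of many constraints.

**Example 1.1.** A table has an identifier followed by attributes $C_1,Y_1,\dots,C_k,Y_k$. Decision $Y_i$ may depend only on $C_i$. Record $0$ has $C_i=1$ and $Y_i=-$ for all $i$. For $1\le i\le k$, record $i$ has $C_i=1$, all other $C_j=0$, and all decisions $+$. Deleting record $0$ is a repair, and it moves a fraction $1/(k+1)$ of the mass. Independent coupling [18] instead redraws each decision from its frequency given the admissible attributes. This takes at least half the mass from every record.

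| Constraints | Source | Approximation factor |
|---|---|---|
| Functional dependencies (deletions) | [14] | $2$ |
| CIs | MaxSAT or factorization [18], optimal transport [15] | none proved in polynomial time |
| $k$ causal constraints | independent coupling | $\Omega(k)$, by Example 1.1 |
| $k$ causal constraints | this paper | $\Theta(\log k)$, optimal unless P = NP |

For functional dependencies, the factor does not grow with the number of constraints. We show that for causal constraints it must grow, and we find the rate. Our results are as follows.

- A linear program, rounded with a clipped mean, gives a factor $O(\log k)$.
- The same program, rounded with a logarithmically trimmed mean, gives a factor $O(\sqrt{\log(1/\varepsilon)/\log\log(1/\varepsilon)})$ for any number of constraints, where $\varepsilon$ is the optimum.
- The better of these two factors is optimal up to a constant, even when each decision is binary and has one admissible attribute.

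Section 2 gives background and Section 3 states the results. Sections 4 and 5 describe the algorithm and the reduction. Proofs are in the Appendix.

## 2 Preliminaries

| Symbol | Meaning |
|---|---|
| $B$, $n$, $\mu$ | a bag of tuples, its size, its empirical distribution |
| $d(\mu,q)$ | total variation distance, $\frac12\lVert\mu-q\rVert_1=\sum_t(\mu(t)-q(t))_+$ |
| $\mathrm{Pre}(\mathbf Y)$ | the attributes that precede $\mathbf Y$ in a fixed order |
| $[x]_H$ | $x$ clipped to $[-H,H]$ |
| $f^*$ | the quantile function of a random variable $f$ |
| $a\lesssim b$ | $a\le Cb$ for an absolute constant $C$ |

### 2.1 Background on Repair for Fairness

A causal model is justifiably fair if every directed path from the protected attribute to the outcome meets an admissible attribute [18]. Capuchin enforces a single CI that implies this property for reasonable classifiers. OTClean [15] measures repairs by optimal transport and uses alternating minimization. Vologdin, Tao and Gilad [21] use repair cost as a measure of unfairness, and treat several constraints by adding their separate costs.

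If two bags have size $n$, their symmetric difference is $2n$ times their total variation distance. We use this distance and allow fractional multiplicities, as the factorization methods of [18] do.

### 2.2 Background on Robust Estimation

The closest guarantee we know is due to Cheng, Diakonikolas, Kane and Stewart [6]. From $\varepsilon$-corrupted samples, they learn a binary Bayesian network on a known DAG to error $O(\varepsilon\sqrt{\log(1/\varepsilon)}/(\alpha c))$. Here $\alpha$ is the least probability of a parent configuration, and all conditional probabilities must lie in $[c,1-c]$. In a sparse table these parameters can be tiny or zero. Our access model differs from theirs: we receive the whole distribution $\mu$ and compete with its nearest repair.

### 2.3 Background on Label Cover

An instance consists of a bipartite graph with edge set $E$, a label set $[R]$, and a map $\pi_e:[R]\to[R]$ for every edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to that of $v$.

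**Theorem 2.1** ([2, 16]). *For every $K\ge2$ there is a power of two $R=K^{O(1)}$ such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $1/(2K^2)$ fraction of the edges.*

## 3 Defining and Approximating Causal Repair

**Definition 3.1.** A system $\Gamma$ of $k$ *causal constraints* consists of disjoint blocks $\mathbf Y_1,\dots,\mathbf Y_k$ of consecutive attributes and admissible sets $\mathbf A_i\subseteq\mathrm{Pre}(\mathbf Y_i)$. A *repair* is a distribution $q$ satisfying
$$(\mathbf Y_i\perp\!\!\!\perp \mathrm{Pre}(\mathbf Y_i)-\mathbf A_i\mid \mathbf A_i),\qquad i=1,\dots,k.$$
We write $\mathrm{OPT}$ for the minimum of $d(\mu,q)$ over all repairs.

Capuchin's constraint is the case $k=1$ with the label placed last. A causal DAG gives such a system by taking a topological order and $\mathbf A_i=\mathbf{Pa}(Y_i)$. The repairs are then the Bayesian networks on that DAG.

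Let $\Gamma_k$ be the system on $F_1,C_1,Y_1,\dots,F_k,C_k,Y_k,F_{k+1}$ with binary $Y_i$ and $\mathbf A_i=\{C_i\}$. For $0<\varepsilon\le1$, put
$$\ell=\ln(100/\varepsilon),\qquad \rho(k,\varepsilon)=\min\big\{\ln(k+2),\ \sqrt{\ell/\ln\ell}\big\}.$$

**Theorem 3.2.** *A deterministic algorithm, polynomial in the size of $(B,\Gamma)$, returns the conditional probability tables of a repair $q$ such that $d(\mu,q)\lesssim\rho(k,\varepsilon)\,\varepsilon$ whenever $\mathrm{OPT}\le\varepsilon$.*

**Theorem 3.3.** *There are absolute constants $c,C>0$ with the following property. For all fixed $k$ and $\varepsilon$ with $\rho(k,\varepsilon)\ge C$, it is NP-hard, for the system $\Gamma_k$, to distinguish bags with $\mathrm{OPT}\le\varepsilon$ from bags with $\mathrm{OPT}\ge c\,\rho(k,\varepsilon)\,\varepsilon$.*

A nonzero optimum is at least $1/(4n^2)$ by Lemma 4.1 below. This gives the following.

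**Corollary 3.4.** *Unless P = NP, the best polynomial-time approximation factor for $k$ causal constraints is $\Theta(\log k)$. For any number of constraints, the factor $O(\sqrt{\log n/\log\log n})$ is achievable.*

## 4 Repairing Training Data via Linear Programming

### 4.1 The Relaxation

Treat each block $\mathbf Y_i$, and each maximal run of unconstrained attributes, as one attribute. The tuples of $B$ are then the leaves of a prefix tree of depth $h\le2k+1$.

Two nodes immediately preceding $\mathbf Y_i$ belong to the same *stage* if they agree on $\mathbf A_i$. Every other internal node is a stage by itself. This is a staged tree in the sense of [20]. Let $s(v)$ be the stage of $v$, and let $\Sigma_s$ be the set of values that follow some node of stage $s$.

A repair assigns numbers $\theta_{s,x}\ge0$ with $\sum_{x\in\Sigma_s}\theta_{s,x}\le1$, and $q(t)$ is their product along the path to $t$. Conversely, any such numbers can be completed to probability tables without decreasing any $q(t)$, and hence without increasing the cost.

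Put $\eta=1/(hn^2)$. Let $\mathbb G$ consist of the powers of $1-\eta$, from $1$ down to the first one below $\eta/n$. The relaxation makes the parameters random. Its unknowns are the following probability laws:

- the law of a variable $\Theta_{s,x}\in\mathbb G$, for each stage $s$ and $x\in\Sigma_s$;
- the law of a variable $Q_v$, a product of at most $h$ elements of $\mathbb G$, for each node $v$;
- a joint law of $(Q_v,\Theta_{v,x})$, for each internal node $v$ and $x\in\Sigma_{s(v)}$.

It minimizes $\sum_t\mathbb E(\mu(t)-Q_t)_+$ subject to three conditions:

1. $Q_{\rm root}=1$, and $\Theta_{v,x}$ has the law of $\Theta_{s(v),x}$.
2. If $vx$ is a node, then $Q_v\Theta_{v,x}$ has the law of $Q_{vx}$.
3. $\sum_x\mathbb E[\Theta_{v,x}\mid Q_v]\le1$.

After multiplying condition 3 by the probability of each value of $Q_v$, this is a linear program of polynomial size.

**Lemma 4.1.** *If $\mathrm{OPT}>0$, then $\mathrm{OPT}\ge1/(4n^2)$ and the program has value at most $9\,\mathrm{OPT}$.*

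### 4.2 Rounding with Robust Means

Given a functional $T$ of a probability law, we round by setting
$$\tilde\theta_{s,x}=\exp T(\ln\Theta_{s,x}),\qquad Z_s=\sum_x\tilde\theta_{s,x},\qquad\theta_{s,x}=\tilde\theta_{s,x}/Z_s.\tag{1}$$

The choice of $T$ involves a conflict. The mean preserves cancellations along a path, but a rare bad event can contribute to it at every level. The median ignores rare events but destroys cancellations. We use two compromises.

The first is a one-step Huber estimator [11, 3]:
$$T_\circ f=\operatorname{med}f+\mathbb E\,[f-\operatorname{med}f]_{1/h}.$$
The second has an integer parameter $r\ge8$. Put
$$\Lambda(u)=\min\Big\{\ln r,\ \ln\frac1{2\min(u,1-u)}\Big\},\qquad T_rf=\frac1{z_r}\int_0^1f^*(u)\,(\ln r-\Lambda(u))\,du,$$
where $z_r=\int_0^1(\ln r-\Lambda)\ge\frac12\ln r$. This functional ignores both tails of probability $1/(2r)$. Its logarithmic weight is inspired by the quasi-linear maps of Ribe [17] and Kalton and Peck [12], and makes it nearly additive in the following sense.

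**Lemma 4.2.** *Let $w,g$ be finitely valued random variables with $\mathbb E|w|\le1$ and $\mathbb E|g|\le2$. Put $W=1+|w|$, $\gamma=|g|/W$, and $\mathcal E=\mathbb E[\min(W,r^3)\min(\gamma,\gamma^2)]$. For every real $\kappa$,*
$$\big|\,[T_r(\kappa w+g)-\kappa T_rw]-[T_r(w+g)-T_rw]\,\big|\lesssim\frac{\sqrt{\mathcal E}}{\ln r}+r^2\mathcal E.$$

**Proposition 4.3.** *Suppose that the program has value at most $9\varepsilon$. The repair (1) has cost*

*(a) $\lesssim\varepsilon\ln(k+2)$ for $T=T_\circ$;*

*(b) $\lesssim\varepsilon\sqrt{\ell/\ln r}+\varepsilon r^2\ln r$ for $T=T_r$.*

**Algorithm 1.** If $\mu$ satisfies $\Gamma$, return it. Otherwise, solve the program, round it with $T_\circ$ and with $T_8,\dots,T_{n+8}$, and return the cheapest result.

## 5 Reducing Label Cover to Minimal Repair

### 5.1 Tied Trees

A *tied tree* is a finite rooted tree with a distribution $\mu$ on its leaves. Each internal node is either *free* or *tied*. Tied nodes have two children, $+$ and $-$, and are partitioned into classes. Each class has a *slot* in $[k]$, and slots increase strictly along every path.

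A *solution* $q$ assigns branching probabilities to all internal nodes, equal within each class. Its *error* on a set of leaves is the sum of $|q(t)-\mu(t)|$ over that set. The *bias* of a class is the log-odds of $+$ under $q$.

**Lemma 5.1.** *The leaves of a tied tree can be encoded as tuples so that $\mathrm{OPT}$ for $\Gamma_k$ is half the minimum total error.*

As in [1], we express Label Cover as a linear system with a sparse solution. Biases will represent the variables. Our gadgets exploit the mechanism behind the unboundedness of martingale transforms on $L^1$ (see [4]): one unit of excess mass can pass through many tests while being charged only once.

### 5.2 Variables and Coins

Fix a large $K$ and an instance from Theorem 2.1. Let $\nu(u)$ be the fraction of edges incident to $u$, so that $\sum_u\nu(u)=2$. Put
$$N=2^K,\quad H=2\log_2R,\quad D=3HK^2,\quad J=N^2/2,\quad P=N^{12},\quad x_\tau=4^{\tau-D}N^{-5}.$$
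For $0\le\tau<D$, let $G(\tau)$ be the largest $g$ with $N^gx_\tau\le N^{-4}$. Then $1\le G(\tau)\le G(0)\le3D/K$. Fix a positive $f\le x_0N^{-14}$.

**Variables.** There is a *label variable* $(u,a)$ for every vertex and label. For $e=(u,v)$, let $\mathcal T_e$ be the prefix tree of the $H$-bit strings $\pi_e(a)a$, $a\in[R]$. Identify its leaf $\pi_e(a)a$ with $(u,a)$, its node $b$ at depth $H/2$ with $(v,b)$, and its root with a global variable $\mathbf 1$. Its other nodes are fresh variables. The intended equations say that every internal node is the sum of its children.

**Coins.** A *coin* is a class whose nodes branch uniformly under $\mu$, except at the anchors defined below. Coins come in *blocks* $(c,\tau)$, where $c\in[P]$ and $0\le\tau<D$. In each block, a label variable has $J$ coins at each *level* $0\le g<G(\tau)$ and one *top* coin at level $G(\tau)$. Every other variable has one coin, at level $0$. The *nominal* bias at level $g$ is $N^gx_\tau$.

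**Selecting a coin.** Toss fair signs $\sigma_1,\dots,\sigma_J$, stopping if their sum reaches $\pm N$ and setting later signs to zero. Put
$$w_j=\tfrac1N\,\mathbb E\Big[\sigma_j\ \Big|\ \textstyle\sum_i\sigma_i=N\Big].$$
These numbers sum to $1$. They are nonnegative, because reaching $N$ first is an increasing event in the signs. To *select* a coin from a level is to choose coin $j$ with probability $w_j$ at a free node, or to take the only coin if there is just one.

### 5.3 Gadgets

Gadgets are subtrees that run in rounds, and round $\tau$ uses block $(c,\tau)$. An *exit node* either goes to a leaf or continues the gadget. Two outcomes of a round are *mirrors* if they have the same earlier history, the same selected coins, and opposite signs.

**Link gadgets** compare consecutive levels. There is one for each $c$, each $(u,a)$ and each $g<G(0)$. It has *weight* $m=fK\nu(u)/(PD)$ and mass $m/y_0$, where $y_\tau=N^{g+1}x_\tau$. It runs rounds $\tau=0,1,\dots$ while $\tau<D$ and $g<G(\tau)$. A round uses the coins of $(u,a)$ as follows.

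1. Select a coin at level $g+1$.
2. Toss the level-$g$ coins in order, stopping if their sum reaches $\pm N$. Then toss the selected coin.
3. Let $\Pi$ be the likelihood ratio of these tosses, nominal against uniform. At an exit node, continue with probability $((1+10y_\tau)\Pi-1)/(40y_\tau)$.

For each outcome with level-$g$ sum $N$ and last sign $-$, its exit node and that of its mirror form a class. All other exit nodes are free.

**Sum gadgets** test the equations. Divide the rounds into phases $0,\dots,3H-1$ of length $K^2$. There is one gadget for each $c$, each edge $e$ and each starting phase $p<2H$. It has weight $m=fK/(PD|E|)$ and mass $m/x_{pK^2}$. It starts at the root of $\mathcal T_e$, descends one step in each phase, and ends after $H$ phases.

During a phase at node $A$, it keeps a number $y_{A'}$ for each child $A'$, initially $1$. Every round but the last is a *test round*:

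1. If all $y_{A'}$ lie in $[1/2,3/2]$, select level-$0$ coins for $A$ and its children, and then toss them. Otherwise toss nothing.
2. Let $\Pi_{A'}$ be the likelihood ratio of the tosses when $A$ and $A'$ have bias $x_\tau$ and any other child has bias $0$. Update
$$y_{A'}\leftarrow\frac{(1+16Kx_\tau y_{A'})\Pi_{A'}-1}{16Kx_\tau}.$$
3. At an exit node, continue with probability $1/4$.

The exit node of each outcome "$A$ is $-$ and all children are $+$" forms a class with that of its mirror. Other exit nodes are free. The last round of the phase is a free node. It moves to $A'$ with probability $y_{A'}/4$, and otherwise goes to a leaf.

**Watchers** charge for using a label. The watcher of $(u,a)$ has mass $f\nu(u)$ and tosses the top coins of $(u,a)$ from all blocks.

**Anchors** fix the variable $\mathbf 1$. The anchor of $(c,\tau)$ is a node of mass $1/(4PD)$ in the class of that block's coin for $\mathbf 1$. It has two leaves, with log-odds $x_\tau$ under $\mu$.

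All these subtrees hang from a free root. The anchors have total mass $1/4$, and the others have total mass at most $K^{O(1)}N^{-14}$. One further leaf, the *sink*, takes the remaining mass.

To assign slots, order the blocks lexicographically. Within a block, order coins by level, then by variable name, then by index $j$. A name is a side and a label, or else a position in the tree $\mathcal T_e$. Add one final slot per block for the exit classes, and toss coins in slot order. This uses at most $N^{15}$ slots.

**Proposition 5.2.** *If the Label Cover instance is satisfiable, some solution has error at most $150f$.*

**Proposition 5.3.** *There is an absolute $\delta>0$ such that, for large $K$, a solution with error below $\delta Kf$ yields a labeling that satisfies at least a $1/(2K^2)$ fraction of the edges.*

## 6 Discussion

**Form of the Repair.** The output is a factorized distribution that satisfies every constraint exactly and can be sampled efficiently. It need not be the empirical distribution of a bag of size $n$. The upper bound makes no claim about that integer variant.

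**Scalability.** The running time is polynomial even when the DAG is part of the input. However, the program is large and the constants are not optimized, so we do not claim that it is practical.

## 7 Conclusions and Future Work

We determined the polynomial-time approximability of causal repair, up to a constant factor, as a joint function of the number of constraints and the distance to consistency. The lower bound uses CIs that are saturated only on a prefix of the attributes. Systems arising from acyclic join dependencies are covered by our algorithm, and it remains open whether they admit an absolute constant factor.

## 8 Appendix

### 8.1 Additional Background

**Martingale Inequalities.** For a sequence $\xi$, write $S(\xi)=(\sum_j\xi_j^2)^{1/2}$. Let $M_0=0,M_1,\dots,M_h$ be a martingale with differences $\Delta M_j$. We use the following results.

- Burkholder [5]: $\Pr(S(\Delta M)>x)\le3\,\mathbb E|M_h|/x$.
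- Davis [7]: $\mathbb E|M_h|\lesssim\mathbb E S(\Delta M)$.
- Lépingle [13]: if $\xi$ is adapted and $\xi'_j$ is the conditional mean of $\xi_j$ at time $j-1$, then $\mathbb ES(\xi')\le2\,\mathbb ES(\xi)$.
- Doob [8]: a nonnegative martingale $m$ satisfies $\Pr(\max_jm_j>x)\le\mathbb Em_h^p/x^p$ for $p\ge1$.

For adapted $\xi$, define the seminorm $\|\xi\|=\mathbb E|\sum_j(\xi_j-\xi_j')|$. The inequalities of Davis and Lépingle give
$$\|\xi\|\lesssim\mathbb ES(\xi)\le\mathbb E\sum_j|\xi_j|.\tag{2}$$

**Rearrangements.** Let $U_f$ be a uniform variable with $f=f^*(U_f)$, with ties broken by independent randomness. If $\varphi$ is bounded and nondecreasing and $U$ is any uniform variable, then
$$\mathbb E[f\varphi(U)]\le G_\varphi(f):=\int_0^1f^*\varphi,\tag{3}$$
with equality for $U=U_f$ [9]. Also, $\int|f^*-g^*|\le\mathbb E|f-g|$.

The weight in $T_r$ is symmetric, unimodal, at most $2$, and zero on both tails of length $1/(2r)$. Therefore:

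- **(T1)** $T_r(\kappa f+x)=\kappa T_rf+x$ for all real $\kappa,x$.
- **(T2)** If $|f|$ and $|g|$ each exceed $H$ with probability at most $1/(2r)$, then $|T_rf-T_rg|\le2\,\mathbb E|[f]_H-[g]_H|$. This includes $H=\infty$.
- **(T3)** $T_r=G_{\varphi_1}-G_{\varphi_2}$ for nondecreasing $\varphi_1,\varphi_2$ with values in $[0,2]$.

### 8.2 Proofs for the Algorithm

**Proof of Lemma 4.1:** If $\mu$ is inconsistent, then $\mu(vx)\mu(v')\ne\mu(v'x)\mu(v)$ for some value $x$ and nodes $v,v'$ of one stage. The two sides differ by at least $1/n^2$. They are equal for an optimal repair, in which each of the four probabilities changes by at most $\mathrm{OPT}$. Hence $4\,\mathrm{OPT}\ge1/n^2$.

Given optimal parameters $\theta$, round $(1-\eta)\theta_{s,x}+\eta/n$ down to $\mathbb G$. The results sum to at most $1$ in each stage, and each is at least $(1-\eta)^2\theta_{s,x}$. The corresponding point masses are feasible, with value at most $\mathrm{OPT}+2h\eta\le9\,\mathrm{OPT}$. ∎

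**Proof of Lemma 4.2:** Write $T=T_r$ and $\bar\gamma=\mathbb E\gamma\le2$. Let $\mathcal B$ be the event that $\gamma>1$ or $W>r^3$, and let $g_1=g\mathbf 1_{\mathcal B^c}$. By Cauchy–Schwarz and $\Pr(W>r^3)\le2/r^3$,
$$\mathbb E[\gamma;\mathcal B]\le\mathcal E+\sqrt{2\mathcal E}/r^3,\qquad\bar\gamma\le\mathcal E+\sqrt{\mathcal E},\qquad\mathbb E[g_1^2/W]\le\mathcal E.\tag{4}$$

*Step 1: replacing $g$ by $g_1$.* With probability at least $1-1/(2r)$ we have $|w|\le4r$ and $\gamma\le4r\bar\gamma$. On this event,
$$|\kappa w|+|g|\le H:=24r^2\max(|\kappa|,\bar\gamma).$$
By (T2), $|T(\kappa w+g)-T(\kappa w+g_1)|\le2\,\mathbb E[\Delta;\mathcal B]$, where $\Delta=|[\kappa w+g]_H-[\kappa w]_H|$.

If $|\kappa|\le\bar\gamma$, use $\Delta\le48r^2\bar\gamma$ and $\Pr(\mathcal B)\le\mathbb E[\gamma;\mathcal B]+2/r^3$.

If $|\kappa|>\bar\gamma$, then $\Delta\lesssim r^2\gamma$ pointwise. For $|w|\le48r^2$, this follows from $\Delta\le|g|$. For larger $|w|$ we have $|\kappa w|>2H$, so $\Delta=0$ unless $|g|>|\kappa w|/2$. In that case $\gamma\ge|\kappa|/4$, and $\Delta\le2H\le192r^2\gamma$.

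In both cases, (4) gives
$$|T(\kappa w+g)-T(\kappa w+g_1)|\lesssim r^2\mathcal E+\sqrt{\mathcal E}/r.\tag{5}$$

*Step 2: comparing ranks.* Write $\Lambda_f=\Lambda(U_f)$, so that $\Pr(\Lambda_f>x)\le e^{-x}$. We claim that, for all $f$ and $f'$,
$$\mathbb E\big[|f|\,e^{(\Lambda_{f'}-\Lambda_f)/2}\big]\lesssim\mathbb E|f|.\tag{6}$$
Where $\Lambda_f=\ln r$, the exponential is at most $1$. Split the rest along the bands $I_i=\{e^{-i-1}<2\min(U_f,1-U_f)\le e^{-i}\}$, $i\ge0$. Since $\Pr(I_i)\le e^{-i}$, the tail bound gives $\mathbb E[e^{\Lambda_{f'}/2};I_i]\le2e^{-i/2}$. So band $i$ contributes at most $2e^{-i}\sup_{I_i}|f|$. Since $f^*$ is monotone, $|f|\ge\sup_{I_i}|f|$ on one of the two halves of $I_{i+1}$. The contribution is therefore $\lesssim\mathbb E[|f|;I_{i+1}]$. Summing proves (6).

*Step 3: linearization.* Let $f_s=\kappa w+sg_1$. By (3), $s\mapsto G_{\varphi}(f_s)$ is convex, with subgradient $\mathbb E[g_1\varphi(U_{f_s})]$. By (T1) and (T3),
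$$T(\kappa w+g_1)-\kappa Tw=\frac1{z_r}\int_0^1\mathbb E[g_1(\ln r-\Lambda_{f_s})]\,ds.$$
We show that
$$\int_0^1\mathbb E\big[|g_1|\,|\Lambda_{f_s}-\Lambda_w|\big]\,ds\lesssim\sqrt{\mathcal E}.\tag{7}$$
By (6) and the tail bound, $\mathbb E[W(\Lambda_{f_s}-\Lambda_w)_+^2]\lesssim1$. Cauchy–Schwarz and (4) then handle the positive part.

For the negative part, put $x_s=(\Lambda_w-\Lambda_{f_s})_+$ and $A_0=|\kappa w|+|g_1|$. Where $A_0>0$, either $x_s^2\le(A_0/|f_s|)^{1/2}$ or $A_0\le|f_s|x_s^4$. Hence
$$A_0x_s^2\le A_0^{3/2}|f_s|^{-1/2}+|f_s|x_s^6.$$
Since $f_s$ is affine in $s$, we have $\int_0^1|f_s|^{-1/2}ds\lesssim A_0^{-1/2}$. By (6), $\mathbb E[|f_s|x_s^6]\lesssim\mathbb EA_0$. Also $\mathbb Ex_s^2\lesssim1$. Thus $A=A_0+|\kappa|=|\kappa|W+|g_1|$ satisfies $\int_0^1\mathbb E[Ax_s^2]ds\lesssim\mathbb EA$. By Cauchy–Schwarz, with $0/0=0$,
$$\Big(\int_0^1\mathbb E[|g_1|x_s]\,ds\Big)^2\lesssim\mathbb E\frac{g_1^2}{A}\,\big(2|\kappa|+\mathbb E|g_1|\big)\le2\mathcal E+(\mathbb E|g_1|)^2\le4\mathcal E.$$
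This proves (7).

By (5) and (7), $T(\kappa w+g)-\kappa Tw$ is within the claimed bound of $\mathbb E[g_1(\ln r-\Lambda_w)]/z_r$. This number does not depend on $\kappa$, so comparison with $\kappa=1$ proves the lemma. ∎

**Proof of Proposition 4.3:**

*Step 1: a process along a random tuple.* Draw $t\sim\mu$, with prefixes $v_0,\dots,v_h$. Set $Q_0=1$. Draw $\Theta_j$ from the program's law of $\Theta_{v_{j-1},t_j}$ conditioned on $Q_{v_{j-1}}=Q_{j-1}$, and set $Q_j=Q_{j-1}\Theta_j$.

Let $\mathcal F_j$ be generated by $v_j,Q_0,\dots,Q_j$. Write $\bar{\mathbb E}$ for expectation given $t$, and always apply $T$ to laws given $t$. For an $\mathcal F_j$-measurable variable, this law depends only on $v_j$. The seminorm in (2) will refer to the filtration of the prefixes alone.

Put $L_j=Q_j/\mu(v_j)$ and $\delta_j=\ln(L_j/L_{j-1})$. By condition 3,
$$\lambda_j:=1-\mathbb E[e^{\delta_j}\mid\mathcal F_{j-1}]\ge0.$$
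So $L$ is a supermartingale, and $(1-L)_+$ is a submartingale whose final mean is the value of the program.

Let $\sigma$ be the first $j$ with $L_j\notin[1/2,2]$, or $\infty$ if there is none. Optional stopping gives $\mathbb E|L_{\sigma\wedge h}-1|\le18\varepsilon$. Consequently,
$$\Pr(\sigma\le h)+\mathbb E[L_\sigma;\sigma\le h]+\mathbb E\sum_{j\le\sigma}\lambda_j\lesssim\varepsilon.\tag{8}$$
For the last term we used $\mathbb E\sum_{j\le\sigma}\lambda_jL_{j-1}=1-\mathbb EL_{\sigma\wedge h}$.

Define
$$d_j=\delta_j\mathbf 1_{j<\sigma},\qquad b_j=\mathbb E[d_j\mid\mathcal F_{j-1}],\qquad M_j=\sum_{i\le j}(d_i-b_i).$$
The sum of the $d_j$ telescopes, so $\mathbb E|\sum_jd_j|\lesssim\varepsilon$. The identity $e^{d_j}-1=(e^{\delta_j}-1)(\mathbf 1_{j\le\sigma}-\mathbf 1_{j=\sigma})$ and (8) give
$$\mathbb E\sum_j\big|\mathbb E[e^{d_j}-1\mid\mathcal F_{j-1}]\big|\lesssim\varepsilon.$$
Hence the terms $e^{d_j}-1-d_j$ have total mean $\lesssim\varepsilon$. Each is at least $d_j^2/4$, since $|d_j|\le\ln4$. It follows that
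$$\mathbb E\sum_jd_j^2+\mathbb E\sum_j|b_j|+\mathbb E|M_h|+\mathbb EM_h^2\lesssim\varepsilon.\tag{9}$$

*Step 2: the cost of rounding.* Let $\alpha=1/4$ for $T_\circ$, and $\alpha=1/(2r)$ for $T_r$. Both functionals commute with translation, and $\Pr(f>H)\le\alpha$ implies $Tf\le H+1$.

Put $\beta_j=\bar{\mathbb E}\mathbf 1_{\sigma\le j}$. Let $\tau$ be the first $j$ with $\beta_j>\alpha/2$, or $\infty$. Since $\beta_j$ is nondecreasing, $\Pr(\tau\le h)\lesssim\varepsilon/\alpha$. Put $a_j=T(\delta_j)\mathbf 1_{j<\tau}$, and note that $a_j\le3$. We claim that
$$d(\mu,q)\lesssim\varepsilon/\alpha^2+\mathbb E\sum_ja_j^2+\|a\|.\tag{10}$$

Fix $v=v_{j-1}$ with $j\le\tau$, and let $s=s(v)$. A child $vx$ at which $j<\tau$ has $\tilde\theta_{s,x}=\mu(x\mid v)e^{a_j}$. For every other $x\in\Sigma_s$, let
$$e_x=\mathbb E\big[\mathbf 1_{\sigma\ge j}\,\mathbb E[\Theta_{v,x}\mid Q_v=Q_{j-1}]\ \big|\ v\big].$$
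Markov's inequality gives $\Pr(\Theta_{s,x}>2e_x/\alpha)\le\beta_{j-1}+\alpha/2\le\alpha$. So $\tilde\theta_{s,x}\lesssim e_x/\alpha$.

Over the values $x$ for which $vx$ is not a node, condition 3 bounds $\sum e_x$ by $\mathbb E[\lambda_j\mathbf 1_{\sigma\ge j}\mid v]$. Over the children at which $\tau=j$, the sum is $\mathbb E[e^{\delta_j}\mathbf 1_{\sigma\ge j=\tau}\mid v]$. Therefore
$$\ln Z_s\le Z_s-1\le\mathbb E[a_j\mid v]+C\,\mathbb E\big[a_j^2+\alpha^{-1}\mathbf 1_{\sigma\ge j}(\lambda_j+e^{\delta_j}\mathbf 1_{\tau=j})\ \big|\ v\big].$$
Here $e^{\delta_j}\le4$ for $j<\sigma$, and $e^{\delta_\sigma}\le2L_\sigma$. By (8), the terms carrying $\alpha^{-1}$ have total mean $\lesssim\varepsilon/\alpha^2$.

On $\{\tau=\infty\}$ we have $\ln(q(t)/\mu(t))=\sum_j(a_j-\ln Z_{s(v_{j-1})})$. Now (10) follows from $d(\mu,q)=\mathbb E(1-q(t)/\mu(t))_+$ and $(1-e^x)_+\le(-x)_+$.

*Step 3: part (a).* Put $u_j=\bar{\mathbb E}[|d_j|;|d_j|\ge1/(2h)]$. For $j<\tau$, we claim that
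$$|a_j-\bar{\mathbb E}d_j|\lesssim u_j+\beta_j/h.\tag{11}$$
Let $x$ be the median of $\delta_j$. The left side is $|\bar{\mathbb E}(x+[\delta_j-x]_{1/h}-d_j)|$.

- Suppose that $|x|\le1/(2h)$. On $\{\sigma\le j\}$ the integrand has size at most $2/h$. Elsewhere it vanishes if $|d_j|<1/(2h)$, and otherwise has size at most $2|d_j|$.
- Suppose that $|x|>1/(2h)$. Then $|d_j|\ge|x|$ with conditional probability at least $3/8$, so $|x|\lesssim u_j$. Also $|a_j|\le3|x|$ and $|\bar{\mathbb E}d_j|\le|x|+u_j$.

This proves (11). With (8) and (9), it gives $\mathbb E\sum a_j^2\lesssim\varepsilon$.

The sequence $\bar{\mathbb E}M_j$ is a martingale in the prefixes. So (9) and optional stopping give $\|(\mathbf 1_{j\le\tau}\bar{\mathbb E}d_j)_j\|\lesssim\varepsilon$. The single term $j=\tau$ costs $O(\Pr(\tau\le h))$. By (2), (11) and Minkowski's inequality,
$$\|a\|\lesssim\varepsilon+\mathbb ES(u)\le\varepsilon+\mathbb E[S(d);S(d)\ge1/(2h)].$$
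Burkholder's inequality and (9) give $\Pr(S(d)>x)\lesssim\varepsilon/x$. Thus each dyadic range between $1/(2h)$ and $1$ contributes $O(\varepsilon)$. The range above $1$ contributes at most $\mathbb ES(d)^2\lesssim\varepsilon$. Part (a) follows from (10).

*Step 4: part (b).* For $j<\tau$, apply (T2) with $H=4r\,\bar{\mathbb E}|d_j|$. It gives $|T\delta_j-Td_j|\lesssim r\beta_j\bar{\mathbb E}|d_j|$. In particular $|a_j|\lesssim\bar{\mathbb E}|d_j|$, so $\mathbb E\sum a_j^2\lesssim\varepsilon$. Moreover,
$$|a_j-\mathbf 1_{j\le\tau}T(\Delta M_j)|\lesssim r\beta_h\bar{\mathbb E}|d_j|+\bar{\mathbb E}|b_j|+\mathbf 1_{j=\tau}.$$
By (2), (9), Cauchy–Schwarz and $\mathbb E\beta_h^2\lesssim\varepsilon$, this difference has seminorm $\lesssim r\varepsilon$. Now write
$$T(\Delta M_j)=TM_j-TM_{j-1}+\xi_j.$$

For either functional in (T3), $G_\varphi(M_j)$ is a submartingale in the prefixes. Indeed, $U=U_{M_{j-1}}$ is uniform given $v_j$, so (3) gives
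$$G_\varphi(M_{j-1})=\mathbb E[M_j\varphi(U)\mid v_{j-1}]\le\mathbb E[G_\varphi(M_j)\mid v_{j-1}].$$
This submartingale starts at $0$, and its value at $\tau\wedge h$ has $L^1$ norm at most $2\,\mathbb E|M_h|$. Its increasing compensator therefore has mean $\lesssim\varepsilon$. Hence the sequence $\mathbf 1_{j\le\tau}(TM_j-TM_{j-1})$ has seminorm $\lesssim\varepsilon$.

It remains to bound $\mathbb ES(\xi)$. Put $m_j=\varepsilon+\mathbb E[|M_h|\mid v_j]$ and $w_j=M_j/m_j$, so that $\bar{\mathbb E}|w_j|\le1$. Apply Lemma 4.2, given $t$, with
$$w=w_{j-1},\qquad g=w_j-w_{j-1},\qquad\kappa=1-m_{j-1}/m_j.$$
Since $\Delta M_j=m_j(\kappa w+g)$, it yields
$$|\xi_j|\lesssim m_j\sqrt{\mathcal E_j}/\ln r+r^2m_j\mathcal E_j.\tag{12}$$

To sum the $\mathcal E_j$, define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and
$$\Psi''(x)=\frac{r^3}{(1+|x|)(r^3+|x|)}.$$
Then $\Psi(x)\lesssim|x|\ln r$, and $\Psi''(w+s)\ge\Psi''(w)(1+|s|/W)^{-2}$. Integrating twice,
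$$\Psi(w+g)-\Psi(w)-\Psi'(w)g\ge\Psi''(w)W^2(\gamma-\ln(1+\gamma))\ge\tfrac18\min(W,r^3)\min(\gamma,\gamma^2).$$
Multiply by $m_j$ and take expectations. Both $m$ and $M$ are $\mathcal F$-martingales, so $\mathbb E[m_j(w_j-w_{j-1})\mid\mathcal F_{j-1}]=0$. The linear term vanishes and the rest telescopes:
$$\mathbb E\sum_jm_j\mathcal E_j\le8\,\mathbb E[m_h\Psi(w_h)]\lesssim\varepsilon\ln r.$$

Doob's inequality and (9) give $\Pr(\max_jm_j>x)\lesssim\varepsilon/\max(x,x^2)$, so $\mathbb E\max_jm_j\lesssim\varepsilon\ell$. By (12) and Cauchy–Schwarz,
$$\mathbb ES(\xi)\lesssim\frac{(\varepsilon\ell)^{1/2}(\varepsilon\ln r)^{1/2}}{\ln r}+\varepsilon r^2\ln r.$$
Part (b) follows from (10). ∎

**Proof of Theorem 3.2:** Assume $0<\mathrm{OPT}\le\varepsilon$. By Lemma 4.1, Proposition 4.3 applies, and $r=8+\lfloor\ell^{1/5}\rfloor$ is among the values tried. For this $r$, part (b) is $\lesssim\varepsilon\sqrt{\ell/\ln\ell}$. Part (a) gives the other bound. It suffices to compute the parameters from below to relative accuracy $\eta$, which adds at most $h\eta\le4\,\mathrm{OPT}$ to the cost. ∎

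### 8.3 Proofs for the Reduction

**Proof of Lemma 5.1:** For a leaf $t$, let $F_i$ be the first tied node on its path with slot at least $i$, or $t$ itself if there is none. If that node has slot $i$, let $C_i$ be its class and $Y_i$ the sign taken. Otherwise put $C_i=\bot$ and $Y_i=+$. Every solution then encodes a repair at the same distance.

Conversely, factor a repair by the chain rule. A factor for $Y_i$ with $C_i\ne\bot$ depends only on the class and the sign, and we use it at the tied nodes. From the root, or from a child of a tied node, the remaining factors give a subprobability distribution on the next tied node or leaf. Increase it to a probability distribution and realize it with the free nodes in between. No $q(t)$ decreases, so the distance does not increase. ∎

**Lemma 8.1.** *The gadgets are well defined, and they have the following properties under $\mu$.*

*(a) Round $\tau$ of a link gadget is reached with mass $m/y_\tau$. Given this, each level-$g$ coin is tossed with probability at least $1/2$, and their sum reaches $N$ with probability $\Omega(1)$. Every exit probability is at least $1/2$.*

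*(b) Let $\mathcal W$ be the set of test rounds in phases $H,\dots,2H-1$. For every $c$, $e$, $\tau\in\mathcal W$ and internal node $A$ of $\mathcal T_e$, some sum gadget tosses coins at $A$ in round $\tau$ with mass at least $m/(2x_\tau)$. Also $|\mathcal W|\ge D/4$.*

**Proof:** (a) A sign $\sigma$ tossed with bias $\psi$ has likelihood ratio $e^{\sigma\psi/2}/\cosh(\psi/2)$. The stopping rule therefore gives $|\Pi-1|\le2y_\tau$. So the probability of continuing lies in $[7/40,13/40]$. Its mean is $1/4$, since $\mathbb E\Pi=1$. The two claims about the walk follow from Kolmogorov's inequality and the central limit theorem.

(b) Conditioned on continuing, $y_{A'}$ is a martingale with steps at most $1/(4K)$. It stays in $[1/4,7/4]$, so the last round is well defined. By Kolmogorov's inequality, it leaves $[1/2,3/2]$ during a phase with probability at most $1/4$. There are at most two children, so coins are tossed with probability at least $1/2$. Since $\mathbb Ey_{A'}=1$, induction shows that every node at the current depth is reached in round $\tau$ with mass $m/x_\tau$. In the stated phases, every depth below $H$ is current in some gadget. Finally, $|\mathcal W|=H(K^2-1)$. ∎

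**Proof of Proposition 5.2:** A satisfying labeling determines one root-to-leaf path in each $\mathcal T_e$. Give nominal biases to all coins of the variables on these paths, and bias zero to all other coins. We specify the remaining probabilities through the ratio $q/\mu$ at each node.

Anchors and watchers start with ratio $1$. Anchors have no error. Only the watchers of chosen labels have any error, at most $4f$ in total.

A link gadget of an unchosen label follows $\mu$. For a chosen label, maintain ratio $1+10y_\tau$ at the start of round $\tau$. After the tosses the ratio is $(1+10y_\tau)\Pi$. Give the exit leaf ratio $1$. All the excess continues, and by the choice of the continuation probability the new ratio is $1+40y_\tau=1+10y_{\tau+1}$. Tied mirrors have the same $\Pi$, so their exit probabilities agree. No leaf has ratio below $1$, so the error equals the initial excess $10m$. Since $G(0)\le3D/K$, the total over link gadgets is at most $60f$.

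Start a sum gadget with ratio $1+16Kx_\tau$. While it is at a node $A$ of the chosen path, with chosen child $A'$, maintain ratio $1+16Kx_\tau y_{A'}$ by giving every exit leaf ratio $1$. Tied mirrors again have the same $\Pi_{A'}$. In the last round of the phase, send all the excess to $A'$, which then has ratio $1+16Kx_{\tau+1}$. Off the chosen path, follow $\mu$. The error is the initial excess $16Km$, so the total over sum gadgets is at most $11f$.

The sink supplies the excess, at most $71f$. The total error is at most $146f$. ∎

**Lemma 8.2.** *(a) If two disjoint sets of leaves each have $\mu$-mass $p$, and their $q$-masses are in ratio $e^Z$, then their error is at least $\frac p2\min(1,|Z|)$.*

*(b) The error in a subtree of $\mu$-mass $p$ is at least $p$ times the total variation distance between the two conditional distributions on it.*

**Proof:** For (a), write the $q$-masses as $p(1+e_1)$ and $p(1+e_2)$. Either some $|e_i|>1/2$, or $|Z|\le2(|e_1|+|e_2|)$. For (b), rescaling $q$ to mass $p$ on the subtree at most doubles the error. ∎

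**Proof of Proposition 5.3:** By continuity, assume that all branching probabilities are positive. In block $(c,\tau)$, let $z^g_A$ be the mean bias of a coin selected from level $g$ of variable $A$, divided by $N^gx_\tau$. Write $z_A=z_A^0$, and write $z_A^{\rm top}$ for the top level. Choose $c\in[P]$, $e=(u,v)\in E$ and $\tau\in\mathcal W$ uniformly and independently.

*Anchors.* If $z_{\mathbf 1}<9/10$ in any block, Lemma 8.2(b) gives error $\gtrsim x_0/(PD)\ge fN^2/D$. This exceeds $Kf$ for large $K$. So $z_{\mathbf 1}\ge9/10$ in all blocks.

*Watchers.* Let $\mathcal L_u$ list the labels whose watcher has error at least half its mass. Then $\mathbb E(|\mathcal L_u|+|\mathcal L_v|)\le2\delta K$.

For an unlisted label, Lemma 8.2(b) puts the product of its top coins within distance $1/2$ of uniform. The Hellinger affinity of the two distributions is thus at least $1/2$. Affinity is multiplicative, and a coin of bias $\psi$ contributes a factor $\exp(-\Omega(\min(1,\psi^2)))$. Hence $\sum\min(1,\psi^2)\lesssim1$ over these coins. Since $|z^{\rm top}|\le N^5|\psi|$, Cauchy–Schwarz gives
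$$\mathbb E_c\min(1,|z^{\rm top}|)\lesssim N^5P^{-1/2}=1/N.$$
So, except with probability $O(R/N)$, the values $|z^{\rm top}|$ of the unlisted labels of $u$ and $v$ sum to at most $1/10$.

*Links and sums.* Let $\mathrm{cost}(c,e)$ be the sum of error divided by weight over the sum gadgets of $(c,e)$ and the link gadgets of $u$ and $v$ with index $c$. By the choice of weights, $\mathbb E\,\mathrm{cost}(c,e)\le\delta D$.

Suppose that $\mathrm{cost}(c,e)\le D$. Consider any coin, in a block $(c,\tau)$ with $\tau\in\mathcal W$, of a variable of $\mathcal T_e$ or a label of $u$ or $v$. By Lemma 8.1, one of these gadgets tosses it with mass at least $mN^4/2$. If its bias exceeded $1/J$ in size, Lemma 8.2(a) would give $\mathrm{cost}(c,e)\gtrsim N^2$, a contradiction for large $K$. So all these biases have size at most $1/J$.

In a link gadget, the exit leaves of tied mirrors have equal $\mu$-mass. Their $q$-masses have log-ratio
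$$Z=\sum_j\sigma_j\psi_j-\psi',$$
where the $\psi_j$ are the level-$g$ biases and $\psi'$ is the bias of the selected coin. We have $|Z|\le2$. By the definition of $w_j$, the mean of $Z$ given $\sum\sigma_j=N$ is $y_\tau(z^g-z^{g+1})$. By Lemmas 8.1(a) and 8.2(a), the exit leaves of this round have error $\gtrsim m|z^g-z^{g+1}|$.

In a sum gadget at $A$, the log-ratio is the sum of the children's selected biases minus that of $A$. It has size at most $1$ and mean $x_\tau(\sum_{A'}z_{A'}-z_A)$. Each of the two tied outcomes has probability at least $1/8$. So the exit leaves have error $\gtrsim m|z_A-\sum_{A'}z_{A'}|$.

All these sets of leaves are disjoint. Define
$$\Delta(c,e,\tau)=\sum_{A\text{ internal in }\mathcal T_e}\Big|z_A-\sum_{A'}z_{A'}\Big|+\sum_{A\text{ label of }u\text{ or }v}|z_A-z_A^{\rm top}|.$$
We have shown that $\sum_{\tau\in\mathcal W}\Delta\lesssim\mathrm{cost}(c,e)$ whenever $\mathrm{cost}(c,e)\le D$. By Markov's inequality, $\Pr(\Delta>1/10)\lesssim\delta$.

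*Decoding.* Take $\delta$ small and $K$ large. With probability at least $1/2$, all of the following hold: $\Delta\le1/10$, the unlisted top values sum to at most $1/10$, and both lists have size at most $K$.

Suppose then that no $a\in\mathcal L_u$ has $\pi_e(a)\in\mathcal L_v$. Every root-to-leaf path of $\mathcal T_e$ contains an unlisted label variable. Cut each path at the first such variable and add the equations above the cut. This gives $z_{\mathbf 1}\le\Delta+1/10\le1/5$, a contradiction.

So at least half the edges have a consistent pair in lists of size at most $K$. Choosing a random label from each nonempty list satisfies at least a $1/(2K^2)$ fraction of the edges in expectation. ∎

**Proof of Theorem 3.3:** Put $f=\varepsilon/100=e^{-\ell}$ and $K=\lfloor c'\rho(k,\varepsilon)\rfloor$. Since $D=O(K^2\log K)$, a small absolute $c'$ ensures both $N^{15}\le k$ and $f\le4^{-D}N^{-19}=x_0N^{-14}$. Taking $C$ large makes $K$ large.

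For fixed $k$ and $\varepsilon$, each gadget has constant size, so the tree has size linear in the Label Cover instance. By Lemma 5.1 and Propositions 5.2 and 5.3, the optimum is at most $75f$ in the satisfiable case and at least $\delta Kf/2$ in the other case.

Finally, approximate $\mu$ to distance $f$ by the empirical distribution of a bag of polynomial size. This changes the optimum by at most $f$. The two cases become $\mathrm{OPT}\le\varepsilon$ and $\mathrm{OPT}\ge(\delta K/2-1)f\gtrsim\rho(k,\varepsilon)\,\varepsilon$. ∎
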